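# Faster Spectral Low-rank Approximation by Refining the Discarded Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $X\in\mathbb R^{d\times n}$, we compute a rank-$k$ projection whose spectral-norm error is within a factor $1+\epsilon$ of optimal in time

$$\tilde O\big(w\cdot \mathrm{nnz}(X)+d\,r^2+s\,r^2G^{-2}\big).$$

Here $G\in(0,1]$ is arbitrary, $w$ is the number of squared singular values within relative distance $G$ of $\sigma_{k+1}^2$, $r$ is $k$ plus the stable rank of the optimal residual, and $s\le d$ bounds the number of nonzeros in a column. The dependence on $1/\epsilon$ is polylogarithmic, yet $k$ does not multiply $\mathrm{nnz}(X)$. In particular, the method runs in input-sparsity time when $\sigma_{k+1}$ is isolated. We also show that, even with an accurate sketch given for free, $w$ matrix-vector products are necessary when $w\le k$, and the Frobenius norm requires $k$ products even when $w=1$.

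## 1 Introduction

Let $X=\sum_i\sigma_iu_iv_i^\top\in\mathbb R^{d\times n}$, with $\sigma_1\ge\sigma_2\ge\cdots$, and let $X_k$ be the sum of the first $k$ terms. In low-rank approximation one looks for a rank-$k$ orthogonal projection $\Pi$ such that $X-\Pi X$ is at most $1+\epsilon$ times as large as $X-X_k$, in the spectral norm $\|\cdot\|$ or the Frobenius norm $\|\cdot\|_F$. We study the high-precision regime, in which the runtime may depend only polylogarithmically on $1/\epsilon$.[^1] Write $G_{i,j}=(\sigma_i-\sigma_j)/\sigma_i$ and $\mathrm{sr}(X)=\|X\|_F^2/\|X\|^2$. Fast algorithms come in three families.

1. **Iterative methods.** Power iteration and Krylov methods reach high precision by multiplying $X$ by at least $k$ vectors [11, 14, 15]. Gonen and Shalev-Shwartz [10] combine deflation, oversampling and shift-and-invert preconditioning to get time $\tilde O\big((\mathrm{nnz}(X)+d\,\tilde{\mathrm{sr}}(X)\,G_{k,p+1}^{-2})\,\mathrm{poly}(p)\big)$, where $p>k$ and $\tilde{\mathrm{sr}}(X)=\max_{i<k}\mathrm{sr}(X-X_i)$. In LazySVD [1] the input size is multiplied by $k$.

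2. **Sketching.** Solving the problem on a sketch removes the factor $k$ from $\mathrm{nnz}(X)$, at the price of a polynomial dependence on $1/\epsilon$ [2, 3, 4, 5].

3. **Implicit projection.** One given vector can be projected onto the top singular subspace to high precision without computing that subspace [12]. Extracting a basis this way takes $k$ calls.

The theorem of [10] gives one runtime for both norms, and deduces the spectral guarantee from a very accurate Frobenius guarantee. We ask whether this common price is real: *at high precision, is the spectral norm cheaper than the Frobenius norm?* We show that it is. The spectral problem needs high precision only in the singular directions near $\sigma_{k+1}$, however large $k$ may be.

Our first step is to reverse what gets deflated. Suppose that $G_{k+1,k+2}\ge G$, and remove from $X$ the first *discarded* direction $u_{k+1}$. The optimal rank-$k$ error of the remaining matrix is $\sigma_{k+2}$. A mere $(1+G)$-approximation for that matrix, taken inside $u_{k+1}^\perp$, has error at most $\sigma_{k+1}$. It is therefore *exactly optimal* for $X$. One accurate vector and one crude solution suffice.

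The second step is to compute the directions near $\sigma_{k+1}$ without computing the $k$ directions above them. We use shift-and-invert with a complex shift in the interior of the spectrum, preconditioned by a sketch.

The third step handles clusters, whose edges need not be marked by any gap. We turn the sketch into an upper bound on $XX^\top$, and then lower this bound until it is exact on the subspace found in the second step.

[^1]: The notation $\tilde O$ hides polylogarithmic factors in $d$, $n$, $1/\epsilon$, the inverse failure probability, and the bound $\kappa$ of Theorem 1.

### 1.1 Our Results

For $G\in(0,1]$, define the size of the cluster at $\sigma_{k+1}$ by

$$w(G)=\big|\{i\le d:\ |\sigma_i^2-\sigma_{k+1}^2|\le G\,\sigma_{k+1}^2\}\big|.$$

**Theorem 1.** *Let $X\in\mathbb R^{d\times n}$ have at most $s$ nonzeros per column, and let $\sigma_{k+1}>0$. Suppose we are given an integer $r\ge k+\mathrm{sr}(X-X_k)$ and a number $\kappa\ge\sigma_1^2/\sigma_{k+1}^2$. For any $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, our algorithm finds $Z\in\mathbb R^{d\times k}$ with orthonormal columns such that*

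$$\|X-ZZ^\top X\|\le(1+\epsilon)\|X-X_k\|,$$

*and its runtime is*

$$\tilde O\big(w(G)\,\mathrm{nnz}(X)+d\,r^2+s\,r^2G^{-2}\big)$$

*simultaneously for all $G\in(0,1]$. If the rows of $X$ also have at most $s$ nonzeros, then in additional time $\tilde O(nr^2)$ it finds $R\in\mathbb R^{k\times n}$ with $\|X-ZR\|\le(1+\epsilon)\|X-X_k\|$.*

The last statement matters because forming $Z^\top X$ would itself cost $k\cdot\mathrm{nnz}(X)$. Three special cases illustrate the bound.

* If $G_{k,k+1}$ and $G_{k+1,k+2}$ are at least $G$, with $G<1$, then $w(G)=1$ and the runtime is $\tilde O(\mathrm{nnz}(X)+dr^2+sr^2G^{-2})$. To our knowledge, this is the first high-precision bound for general $k$ with leading term $\tilde O(\mathrm{nnz}(X))$.
* The choice $r=d$ is always allowed. Under the same gap condition, this gives time $\tilde O(\mathrm{nnz}(X)+d^3G^{-2})$ for every $k$.
* Let $\sigma_i=i^{-\alpha}$ for a constant $\alpha>1/2$, and let $\mathrm{nnz}(X)=\Theta(ns)$. We may take $r=O(k)$, and $w(G)=O(1+Gk)$ for $G\le1/2$. Choosing $G=\Theta((k/n)^{1/3})$ gives time $\tilde O\big((1+k^{4/3}n^{-1/3})\,\mathrm{nnz}(X)+dk^2\big)$. For $d=n$, $s=n^{1/2}$ and $k=n^{1/4}$, this is $\tilde O(n^{3/2})$, nearly linear in the input, whereas $k\cdot\mathrm{nnz}(X)=\Theta(n^{7/4})$.

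The bound does not improve on earlier ones for every input. The factor $w(G)$ may exceed $k$, and $r$ may be as large as $d$. All runtimes here use classical matrix multiplication. Fast multiplication reduces the factor $k$ in the earlier bounds for dense matrices, so our gain is mainly for sparse ones.

After sketching, our algorithm accesses $X$ only through $\tilde O(w(G))$ matrix-vector products. The next theorem shows that this count is optimal up to logarithms when $w(G)\le k$, and that it is special to the spectral norm.

**Theorem 2.** *Let $1\le h\le k$, $\nu\in(0,1]$ and $\epsilon=(\nu/(2000k))^2$. Consider randomized algorithms that receive a matrix $X_0$ with $\|X-X_0\|\le\nu\sigma_{k+1}$, and otherwise access $X$ only through adaptive products with $X$ and $X^\top$. They must return a $(1+\epsilon)$-approximate rank-$k$ projection with probability at least $1/2$. Even on matrices with $k+\mathrm{sr}(X-X_k)\le2k$ and $\sigma_1^2\le5\sigma_{k+1}^2$:*

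*(a) for the spectral norm and inputs with $w(1/2)=h$, at least $h$ products are necessary;*

*(b) for the Frobenius norm and inputs with $w(1/2)=1$, at least $k$ products are necessary.*

The Frobenius problem also has an obstacle that does not depend on the access model.

**Theorem 3.** *Let $M\in\mathbb R^{a\times b}$ and $C\in\mathbb R^{b\times k}$ have Frobenius norm at most $1$, and let $t\in(0,1/10]$. In linear time one can build a matrix $X$ with $a+k+1$ rows, $O(\mathrm{nnz}(M)+bk)$ nonzeros, $w(1/2)=1$, $\mathrm{sr}(X-X_k)\le2$ and $\sigma_1^2\le5\sigma_{k+1}^2$, with the following property. From an orthonormal basis of any $(1+t^8)$-approximate rank-$k$ projection for $X$ in the Frobenius norm, one obtains $MC$ up to error $O(t^2)$ in time $O(ak^2)$.*

Thus a Frobenius version of Theorem 1 would multiply any sparse matrix $M$ by $k$ dense vectors, to high precision, in time $\tilde O(\mathrm{nnz}(M)+bk+a\,\mathrm{poly}(k))$. We know of no such algorithm.

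### 1.2 Related work

That spectral-norm minimizers are far from unique is classical. When $\sigma_{k+1}$ is simple, Karlovitz [13] showed that every optimal subspace is orthogonal to $u_{k+1}$. He also showed that a subspace orthogonal to $u_{k+1}$ is optimal if it is close enough to $\mathrm{span}(u_1,\dots,u_k)$. Floater, Manni, Sande and Speleers [7] characterize all optimal subspaces. Our first step is a form of Karlovitz's principle. We add a version that tolerates clusters and inexact vectors, and use it to reduce the runtime.

Among sketching methods, the closest recent result is due to Chenakkod and Dereziński [2]. In our notation it gives spectral error $(1+\epsilon)\sigma_{k+1}$, with rank $O(k)$, in time $\tilde O(\mathrm{nnz}(X)/\epsilon+drk/\epsilon^3)$. We do not settle the question in [19] of whether time $O(\mathrm{nnz}(X))+(n+d)\,\mathrm{poly}(k/\epsilon)$ is possible for all matrices.

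Several of our tools are borrowed. Inexact shift-and-invert is analyzed in [8], and is preconditioned by a subsample in [9]. Epperly, Park and Nakatsukasa [6] use a sketch as a preconditioner for the smallest singular vector of a tall matrix, which corresponds to $k=d-1$. Our correction of the sketch is a block version of the symmetric rank-one quasi-Newton update, whose order-preserving property is used in [16]. Lemma 8 is sketched regression in the manner of [5]. The conditioning argument for Theorem 2 is standard in matrix-vector lower bounds, see for example [18].

**Organization.** Section 2 collects notation and tools. Section 3 develops the algorithm and proves Theorem 1. Section 4 proves Theorems 2 and 3. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We may assume that $X$ has no zero row or column and that $r\le d$. Put

$$A=XX^\top,\qquad \lambda_i=\sigma_i^2,\qquad \tau=\lambda_{k+1},\qquad H=A+\tau I,\qquad \ell=\min\{d,101r\}.$$

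Eigenvalues are listed in decreasing order, and those of index above $d$ are zero. We write $\|x\|_M^2=x^\top Mx$, and $\pm M\preceq N$ means $-N\preceq M\preceq N$. By monotonicity of eigenvalues,

$$\pm(C-A)\preceq\eta H\quad\Longrightarrow\quad|\lambda_i(C)-\lambda_i|\le\eta(\lambda_i+\tau)\ \text{ for all } i.\tag{1}$$

Since $\sum_{i>k}\lambda_i\le r\tau$ and $k<r$,

$$\lambda_{\ell+1}\le\tau/100.\tag{2}$$

### 2.2 Column sampling

We use ridge leverage score sampling, due to Cohen, Musco and Musco.

**Lemma 1** ([4], Theorem 5 and its proof, with the scores computed as in Section 5 there). *Let $M$ have $a$ rows, let $j\ge1$ and $\eta\in(0,1)$, and put $\vartheta=\|M-M_j\|_F^2/j$. In time $\tilde O(\mathrm{nnz}(M)+aj^2+j\eta^{-2})$ one can draw a matrix $S$ that selects and rescales $\tilde O(j\eta^{-2})$ columns, such that with probability at least $1-\delta$,*

$$\pm\,M(SS^\top-I)M^\top\preceq\eta\,(MM^\top+\vartheta I).$$

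### 2.3 Power iteration with oversampling

The next two lemmas are standard in substance (see [11]). We prove them in the form that we need.

**Lemma 2.** *Let $C\succeq0$ be $d\times d$, and let $\Omega\in\mathbb R^{d\times j}$ be standard Gaussian, with $j\le d$. For some $K=\mathrm{poly}(d/\delta)$, with probability at least $1-\delta$, we have $\|\Omega\|\le K$ and the following. For every $L\ge1$, every positive $\alpha\ge2\lambda_{j+1}(C)$, and every unit vector $x$ in the span of the eigenvectors with eigenvalue at least $\alpha$, there is $y$ with*

$$\|y\|\le K\alpha^{-L}\qquad\text{and}\qquad\|C^L\Omega y-x\|\le K^22^{-L}.$$

By *Power iteration* on $C$ we mean the following procedure. Draw a Gaussian $\Omega\in\mathbb R^{d\times\ell}$, and find an $\ell$-dimensional subspace containing the range of $C^L\Omega$. Return the Ritz values $\theta_1\ge\dots\ge\theta_\ell$ and the Ritz vectors, that is, the eigenpairs of the compression of $C$ to that subspace. This costs $O(\ell L)$ products with $C$ and $O(d\ell^2L)$ other operations.

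For $\beta>0$, let the columns of $V$ be the Ritz vectors with value at least $\beta$, and let $\Theta$ be the diagonal matrix of those values. Put

$$B=V\Theta V^\top,\qquad T=(I-VV^\top)\,C\,(I-VV^\top).$$

**Lemma 3.** *Let $0<\xi\le\|C\|$. For a suitable $L=O(\log(d\|C\|/(\delta\xi)))$, with probability at least $1-\delta$, every positive $\beta\ge4\lambda_{\ell+1}(C)$ satisfies*

$$\|C-(B+T)\|\le\xi,\qquad\|T\|\le\tfrac32\beta+\xi.$$

*Moreover, if either of $\theta_i$ and $\lambda_i(B+T)$ exceeds $\frac32\beta+\xi$, the two are equal.*

We call $\xi$ the accuracy of the run. Only an upper bound on $\|C\|/\xi$ is needed to choose $L$, and $\kappa$ will supply one.

### 2.4 Precision and probability

We count exact arithmetic operations and, as usual, charge $O(\ell^3)$ for an $\ell\times\ell$ symmetric eigendecomposition. The errors of all iterative steps are tracked explicitly. There are logarithmically many randomized calls, so a union bound costs only logarithmic factors. Each statement below is conditioned on the success of the earlier calls.

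## 3 Correcting a Sketch near $\sigma_{k+1}$

Fix $G\in(0,1]$ and let $\eta=G/400$. For now $\tilde O$ also hides powers of $\log(1/G)$. We choose $G$ at the end of the section.

### 3.1 Locating the cluster

Apply Lemma 1 to $X$ with $j=r$, so that $\vartheta\le\tau$. This gives $Y=XS$, with $\mathrm{nnz}(Y)=\tilde O(srG^{-2})$, such that $\tilde A=YY^\top$ satisfies

$$\pm(\tilde A-A)\preceq\eta H.\tag{3}$$

Run Power iteration on $\tilde A$ with accuracy $\eta\tau$, and set

$$\mu=\theta_{k+1},\qquad \hat w=\big|\{i:\ |\theta_i-\mu|\le G\mu/2\}\big|.$$

Let $V,\Theta,B,T$ correspond to $\beta=\mu/8$.

**Lemma 4.** *The following hold.*

*(a) $|\mu-\tau|\le4\eta\tau$.*

*(b) $\pm(B+T-A)\preceq2\eta H$ and $\|T\|\le\mu/5$.*

*(c) $1\le\hat w\le w(G)$, and at most $\hat w$ eigenvalues of $A$ lie within $G\mu/4$ of $\mu$.*

### 3.2 Finding the discarded directions

Let $\gamma=G\mu/10$ and $z=\mu+\mathrm i\gamma$, and consider the filter

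$$F=\gamma\,\mathrm{Im}\,(A-zI)^{-1}=\gamma^2\big((A-\mu I)^2+\gamma^2I\big)^{-1}.$$

To apply $F$ to a real vector $b$, start from $x_0=0$ and iterate

$$x_{q+1}=x_q+(B-zI)^{-1}\big(b-(A-zI)x_q\big).\tag{4}$$

Since $(B-zI)^{-1}=V(\Theta-zI)^{-1}V^\top-z^{-1}(I-VV^\top)$, each step costs $O(\mathrm{nnz}(X)+dr)$.

**Lemma 5.** *For $\zeta'\in(0,1)$ and a suitable $q=O(\log(\kappa/(G\zeta')))$, the linear map $\tilde F:b\mapsto\gamma\,\mathrm{Im}\,x_q$ satisfies $\|\tilde F-F\|\le\zeta'$.*

The directions that we need accurately are

$$\mathcal W=\mathrm{span}\{u_i:\ i>k,\ \lambda_i\ge(1-G/20)\tau\}.$$

Let $Q$ be an orthonormal basis of the range of $\tilde F^L\Omega$, where $\Omega\in\mathbb R^{d\times\hat w}$ is Gaussian.

**Lemma 6.** *For $\zeta\in(0,1)$, one can choose $L$ and $\zeta'$ so that, with probability at least $1-\delta$, every unit vector of $\mathcal W$ is within distance $\zeta$ of the range of $Q$. Computing $Q$ takes $O(\hat w\log^2(d\kappa/(G\delta\zeta)))$ steps of (4) and $O(d\hat w^2)$ other operations.*

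The range of $Q$ may contain other directions, and it need not be close to an invariant subspace. The next step is insensitive to this.

### 3.3 The correction

Inflate the sketch to

$$A^+=\tilde A+3\eta(\tilde A+\mu I),$$

and let $E=A^+-A$. By (3) and Lemma 4(a), $\pm(\tilde A+\mu I-H)\preceq5\eta H$. Since $15\eta\le1$, it follows that

$$\eta H\preceq E\preceq5\eta H.\tag{5}$$

We can compute $EQ$ exactly with $\hat w$ products with $A$. Define

$$\hat A=A^+-(EQ)(Q^\top EQ)^{-1}(EQ)^\top.\tag{6}$$

Further products with $\hat A$ do not involve $X$, and each costs $O(\mathrm{nnz}(Y)+d\hat w)$. Let $\Phi$ be the orthogonal projection of $\mathbb R^n$ onto the range of $X^\top Q$.

**Lemma 7.** *The corrected sketch satisfies*

*(a) $A+\eta X(I-\Phi)X^\top\preceq\hat A\preceq A+5\eta H$;*

*(b) $\lambda_{k+1}(\hat A)\le(1+\kappa\zeta^2)\,\tau$.*

This is the heart of the argument. The matrix $\hat A$ may differ from $A$ by a relative error of order $G$. Nevertheless it dominates $A$, and its $(k+1)$-th eigenvalue is correct to high precision. So an accurate solution for $\hat A$ is an accurate solution for $A$.

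### 3.4 The right factor

To produce $R$, we need only a crude estimate of $Z^\top X$.

**Lemma 8.** *Suppose that the rows of $X$ have at most $s$ nonzeros, and that $Z\in\mathbb R^{d\times k}$ has orthonormal columns and satisfies $\|X-ZZ^\top X\|^2\le2\tau$. In time $\tilde O(\mathrm{nnz}(X)+(n+d)r^2+sr^2G^{-1})$ one can find $\tilde R$ such that, with probability at least $1-\delta$, $\|\tilde R-Z^\top X\|^2\le\eta\tau/2$.*

### 3.5 The Algorithm

> **Algorithm 1: Spectral low-rank approximation by correcting a sketch**
>
> **Input:** $X,k,r,\kappa,\epsilon,\delta$.
>
> 1. For $G=1,\frac12,\frac14,\dots$, compute $Y,\mu,\hat w,B$ as in Section 3.1. Stop at the first $G$ for which $\hat w\cdot\mathrm{nnz}(X)\le sr^2G^{-2}$.
> 2. Compute $Q$ by Lemma 6, with $\zeta^2=\epsilon/(2\kappa)$.
> 3. Compute $EQ$, and represent $\hat A$ by (6).
> 4. Run Power iteration on $\hat A$ with accuracy $\epsilon\tau/2$. Let $Z$ consist of the top $k$ Ritz vectors.
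> 5. If a right factor is wanted, compute $\tilde R$ by Lemma 8 and set $R=Z^\top X\Phi+\tilde R(I-\Phi)$.
>
> **Output:** $Z$, and optionally $R$.

**Proof of Theorem 1.**

**Correctness.** By Lemma 7(a), (1) and (2),

$$\lambda_{\ell+1}(\hat A)\le\tau/100+5\eta\cdot1.01\,\tau\le\tau/40.$$

So Lemma 3 applies to step 4 with $\beta=\tau/10$ and $\xi=\epsilon\tau/2$. Denote the resulting objects by $\hat V,\hat B,\hat T$ and $\hat\theta_i$. Then $\|\hat T\|\le\tau$. By interlacing and Lemma 7(b), $\hat\theta_{k+1}\le(1+\epsilon/2)\tau$. Hence every unit vector $x$ orthogonal to the columns of $Z$ satisfies

$$x^\top\hat Ax\le\hat\theta_{k+1}\|\hat V^\top x\|^2+\|\hat T\|\big(1-\|\hat V^\top x\|^2\big)+\xi\le(1+\epsilon)\tau=:\tau'.\tag{7}$$

Let $\Pi=ZZ^\top$. Since $A\preceq\hat A$, (7) gives $\|(I-\Pi)X\|^2\le\tau'$, which is the first claim.

For the right factor, let $J=I+\eta(I-\Phi)$. Lemma 7(a) says that $XJX^\top\preceq\hat A$, so (7) gives $\|(I-\Pi)XJ^{1/2}\|^2\le\tau'$. Therefore

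$$X^\top(I-\Pi)X\preceq\tau'J^{-1}=\tau'I-\frac{\eta\tau'}{1+\eta}(I-\Phi)\preceq\tau'I-\frac{\eta\tau}2(I-\Phi).$$

We have

$$X-ZR=(I-\Pi)X+Z(Z^\top X-\tilde R)(I-\Phi),$$

and the two terms have orthogonal ranges. By Lemma 8,

$$(X-ZR)^\top(X-ZR)\preceq X^\top(I-\Pi)X+\frac{\eta\tau}2(I-\Phi)\preceq\tau'I.$$

**Runtime.** Note that $\hat w\le\ell=O(r)$. One round of step 1 costs $\tilde O(\mathrm{nnz}(X)+dr^2+sr^2G^{-2})$. Steps 2 and 3 cost $\tilde O(\hat w(\mathrm{nnz}(X)+\mathrm{nnz}(Y)+dr))$. Step 4 makes $\tilde O(r)$ products with $\hat A$, and costs $\tilde O(dr^2+sr^2G^{-2})$. In step 5, we compute an orthonormal basis of the range of $X^\top Q$ and multiply it by $X$. Together with Lemma 8, this yields $R$ in time $\tilde O(\hat w\,\mathrm{nnz}(X)+(n+d)r^2+sr^2G^{-1})$.

Since $\hat w\le d$, step 1 stops after $O(\log(dn))$ rounds, and so $\log(1/G)=O(\log(dn))$. By the stopping rule, the total time is $\tilde O(dr^2+sr^2G^{-2})$ for the final value of $G$, plus $\tilde O(nr^2)$ if step 5 is run.

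Now take any $G_*\in(0,1]$, and let $t_*=w(G_*)\,\mathrm{nnz}(X)+sr^2G_*^{-2}$. Let $G'$ be the largest power of $1/2$ with $sr^2G'^{-2}\ge t_*$. Then $G'<G_*$ and $sr^2G'^{-2}\le4t_*$. If the loop reaches $G'$, Lemma 4(c) gives

$$\hat w\cdot\mathrm{nnz}(X)\le w(G_*)\,\mathrm{nnz}(X)\le t_*\le sr^2G'^{-2},$$

so it stops there. The final $G$ is thus at least $G'$, and $sr^2G^{-2}\le4t_*$. ∎

## 4 Lower Bounds

Steps 2–4 of Algorithm 1 fit the model of Theorem 2. Indeed, if $\|X-X_0\|\le\eta\sigma_{k+1}/2$, then every unit vector $x$ satisfies

$$\big|\,\|X_0^\top x\|^2-\|X^\top x\|^2\big|\le\eta\sigma_{k+1}\|X^\top x\|+\eta^2\tau/4\le\eta\,x^\top Hx,$$

so $Y=X_0$ satisfies (3).

Both proofs use the rigidity of the Frobenius problem. Let $\Pi^\star$ project onto $u_1,\dots,u_k$, let $\Pi$ be any rank-$k$ orthogonal projection, and put $\pi_i=u_i^\top\Pi u_i$. Since $\sum_{i>k}\pi_i=\sum_{i\le k}(1-\pi_i)=\|(I-\Pi)\Pi^\star\|_F^2$,

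$$\|X-\Pi X\|_F^2-\|X-X_k\|_F^2=\sum_{i\le k}\lambda_i(1-\pi_i)-\sum_{i>k}\lambda_i\pi_i\ge(\lambda_k-\lambda_{k+1})\,\|(I-\Pi)\Pi^\star\|_F^2.\tag{8}$$

**Proof of Theorem 2.** In case (b), set $h=k$. Let $N\in\mathbb R^{h\times k}$ be standard Gaussian, let $t=\nu/(20k)$, and put

$$\Gamma=\begin{pmatrix}I_k\\ tN\end{pmatrix},\qquad X=\begin{pmatrix}\Gamma&I_{k+h}\end{pmatrix}\ \text{ in case (a)},\qquad X=\begin{pmatrix}\Gamma&0\\0&1/2\end{pmatrix}\ \text{ in case (b)}.$$

Let $X_0$ be the same matrix with $N=0$. By Markov's inequality, $\|tN\|\le\nu/2$ with probability at least $0.99$. On this event $\|\Gamma\|^2\le5/4$, and all the promises hold:

* In case (a), $A=I+\Gamma\Gamma^\top$ has $k$ eigenvalues in $[2,9/4]$ and $h$ eigenvalues equal to $1$.
* In case (b), $A$ has $k$ eigenvalues in $[1,5/4]$, one equal to $1/4$, and the rest zero.

Suppose that this event holds and that the output $\Pi$ is correct. We claim that $\|(I-\Pi)\Gamma\|\le2\sqrt\epsilon$, where in case (b) we pad $\Gamma$ with a zero row. In case (a), this follows from $\|(I-\Pi)X\|^2=1+\|(I-\Pi)\Gamma\|^2$ and $(1+\epsilon)^2\le1+3\epsilon$. In case (b), (8) gives $\|(I-\Pi)\Pi^\star\|_F^2\le\epsilon$, and $\Gamma=\Pi^\star\Gamma$.

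Write $\Pi=ZZ^\top$. Let $Z_1$ be the first $k$ rows of $Z$, let $Z_2$ be the next $h$ rows, and let $\Lambda=Z^\top\Gamma$. Both $\|I-Z_1\Lambda\|$ and $\|tN-Z_2\Lambda\|$ are at most $2\sqrt\epsilon\le1/2$. Hence $Z_1$ is invertible, and $\|Z_1^{-1}\|\le2\|\Lambda\|\le4$. It follows that

$$\|tN-Z_2Z_1^{-1}\|\le\|tN-Z_2\Lambda\|+\|Z_2Z_1^{-1}(Z_1\Lambda-I)\|\le10\sqrt\epsilon=t/10.$$

So a correct output determines a matrix $\hat N=Z_2Z_1^{-1}/t$ with $\|\hat N-N\|\le1/10$.

Each product can be simulated by one query of the form $Nv$ or $N^\top u$. After fewer than $h$ queries there are unit vectors $u_*$ and $v_*$, determined by the transcript, that are orthogonal to all queried $u$ and all queried $v$, respectively. By induction on the queries, given the transcript, the block of $N$ orthogonal to the queried vectors on both sides is still standard Gaussian. Thus $u_*^\top Nv_*\sim\mathcal N(0,1)$ conditionally on the transcript and the algorithm's randomness. It lies within $1/10$ of $u_*^\top\hat Nv_*$ with probability less than $0.08$. A valid algorithm would achieve this with probability at least $0.99/2$, a contradiction. ∎

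**Proof of Theorem 3.** Take

$$X=\begin{pmatrix}I_k&tC^\top&0\\0&tM&0\\0&0&1/2\end{pmatrix}.$$

Then $A=A_0+\Xi$, where $A_0=\mathrm{diag}(I_k,0,1/4)$. The matrix $\Xi\succeq0$ is supported on the first two blocks, has trace at most $2t^2$, and has $(2,1)$ block $\Xi_{21}=t^2MC$. So $k$ eigenvalues of $A$ lie in $[1,1+2t^2]$, the next equals $1/4$, and the rest sum to at most $2t^2$. This gives the stated properties of $X$.

Let $\Pi_0=\mathrm{diag}(I_k,0,0)$. By the Davis–Kahan theorem, $\|\Pi^\star-\Pi_0\|=O(t^2)$. Since $\Pi^\star$ commutes with $A$,

$$A_0\Pi^\star-\Pi^\star A_0=\Pi^\star\Xi-\Xi\Pi^\star=\Pi_0\Xi-\Xi\Pi_0+O(t^4).$$

The $(2,1)$ block of this identity reads $\Pi^\star_{21}=t^2MC+O(t^4)$. By (8), a $(1+t^8)$-approximate projection $\Pi=ZZ^\top$ satisfies

$$\|\Pi-\Pi^\star\|=\|(I-\Pi)\Pi^\star\|=O(t^4).$$

Hence $t^{-2}\Pi_{21}=MC+O(t^2)$ in the spectral norm. The block $\Pi_{21}$ is computed from $Z$ in time $O(ak^2)$. ∎

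## A Proofs

### A.1 Proofs from Section 2.3

**Proof of Lemma 2.** Let $U$ hold the top $j$ eigenvectors of $C$. The matrix $U^\top\Omega$ is a $j\times j$ standard Gaussian matrix, so

$$\Pr\big[\|(U^\top\Omega)^{-1}\|\ge K\big]\le2.35\sqrt j/K$$

by [17]. By Markov's inequality, $\Pr[\|\Omega\|\ge K]\le d^2/K^2$. Choose $K$ so that each probability is at most $\delta/2$.

The vector $x$ lies in the range of $U$. Take $y=(U^\top\Omega)^{-1}U^\top(C^\dagger)^Lx$, where $C^\dagger$ is the pseudoinverse. Then $\|y\|\le K\alpha^{-L}$, and

$$C^L\Omega y-x=C^L(I-UU^\top)\Omega y.$$

This has norm at most $(\alpha/2)^L\cdot K\cdot K\alpha^{-L}$. ∎

**Proof of Lemma 3.** Let $\alpha=\beta/2$. Let $P$ project onto the computed subspace, and let $P_\alpha$ project onto the eigenvectors of $C$ with eigenvalue at least $\alpha$. Write $C=C_1+C_2$ with $C_1=P_\alpha C$, so that $0\preceq C_2\preceq\alpha(I-P_\alpha)$. By Lemma 2, we can choose $L$ so that, for all admissible $\beta$,

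$$\|(I-P)C_1\|\le\xi_0:=\xi/(2\sqrt\ell).$$

Let $(\theta,v)$ be a Ritz pair with $\theta\ge\beta$, so that $PCv=\theta v$. Multiply this equation by $I-P_\alpha$, and use $(I-P_\alpha)PC_1=(I-P_\alpha)(P-I)C_1$. We obtain

$$\theta\,\|(I-P_\alpha)v\|\le\xi_0+\alpha\,\|(I-P_\alpha)v\|.$$

Thus $\|C_2v\|\le\alpha\|(I-P_\alpha)v\|\le\xi_0$, and

$$\|Cv-\theta v\|=\|(I-P)Cv\|\le2\xi_0.$$

With respect to the range of $V$ and its complement, $C-(B+T)$ consists of the two off-diagonal blocks of $C$. Its norm is therefore $\|CV-V\Theta\|\le2\sqrt\ell\,\xi_0=\xi$.

Next, let $x$ be a unit vector orthogonal to the columns of $V$. Then $Px$ is a combination of Ritz vectors with values below $\beta$. Since $\|C_1-PC_1P\|\le2\xi_0$ and $C_1\preceq C$,

$$x^\top Cx\le x^\top PCPx+2\xi_0+\alpha\le\tfrac32\beta+\xi.$$

Finally, $B$ and $T$ act on orthogonal subspaces. So the eigenvalues of $B+T$ above $\frac32\beta+\xi$ are exactly the Ritz values above this number. ∎

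### A.2 Proofs from Sections 3.1 and 3.2

**Proof of Lemma 4.** By (1), (2) and (3), $\lambda_{\ell+1}(\tilde A)\le\tau/40$. So Lemma 3 applies to every $\beta\ge\tau/10$. For each such $\beta$, the matrix $\bar A=B+T$ is within $\eta\tau$ of $\tilde A$. Hence $\pm(\bar A-A)\preceq2\eta H$, and by (1),

$$|\lambda_i(\bar A)-\lambda_i|\le2\eta(\lambda_i+\tau).\tag{9}$$

(a) Take $\beta=\tau/10$. By (9), $\lambda_{k+1}(\bar A)$ is within $4\eta\tau$ of $\tau$. It therefore exceeds $\frac32\beta+\eta\tau$, and so it equals $\theta_{k+1}=\mu$.

(b) By (a), $0.99\tau\le\mu\le1.01\tau$. So $\beta=\mu/8$ is admissible, and $\frac32\beta+\eta\tau\le\mu/5$.

(c) Keep $\beta=\mu/8$. The Ritz values counted by $\hat w$ are at least $\mu/2$. By Lemma 3, $\hat w$ is thus the number of indices with $|\lambda_i(\bar A)-\mu|\le G\mu/2$. The index $k+1$ is one of them.

If $\lambda_i$ or $\lambda_i(\bar A)$ is at most $1.5\mu$, then (9) gives $\lambda_i\le2\tau$, and hence $|\lambda_i(\bar A)-\lambda_i|\le6\eta\tau$. So every counted index satisfies

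$$|\lambda_i-\tau|\le G\mu/2+10\eta\tau\le G\tau,$$

which shows that $\hat w\le w(G)$. Conversely, $|\lambda_i-\mu|\le G\mu/4$ implies $|\lambda_i(\bar A)-\mu|\le G\mu/4+6\eta\tau\le G\mu/2$, so such an index is counted. ∎

**Proof of Lemma 5.** Let $D=((B-\mu I)^2+\gamma^2I)^{1/2}$. The matrix $D^{1/2}(B-zI)^{-1}D^{1/2}$ is unitary. The error $e_q=x_q-(A-zI)^{-1}b$ satisfies $e_{q+1}=-(B-zI)^{-1}(A-B)e_q$, and so

$$\|D^{1/2}e_{q+1}\|\le\|D^{-1/2}(A-B)D^{-1/2}\|\cdot\|D^{1/2}e_q\|.$$

We bound the two parts of $A-B=T+(A-B-T)$ separately.

On the orthogonal complement of the range of $V$, we have $D=|z|I\succeq\mu I$. Hence $0\preceq T\preceq D/5$, and $T+\tau I\preceq1.3D$ on that complement. On a column of $V$ with Ritz value $\theta$, the matrix $D$ acts as $|\theta-z|\ge\gamma$, and

$$\theta+\tau\le|\theta-z|+2.1\mu\le\frac{22}G\,|\theta-z|.$$

Thus $B+T+\tau I\preceq(22/G)D$. By Lemma 4(b), $(1-2\eta)H\preceq B+T+\tau I$, and therefore

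$$\pm(A-B-T)\preceq2\eta H\preceq\frac{44\eta}{(1-2\eta)G}\,D\preceq\frac19D.$$

The contraction factor is at most $1/5+1/9<1/2$. The condition number of $D$ is $O(\kappa/G)$, and $\|e_0\|\le\|b\|/\gamma$. Hence

$$\|\tilde Fb-Fb\|\le\gamma\|e_q\|\le O\big(2^{-q}\sqrt{\kappa/G}\big)\,\|b\|.\qquad∎$$

**Proof of Lemma 6.** The eigenvalue of $F$ on $u_i$ is $\gamma^2/((\lambda_i-\mu)^2+\gamma^2)\le1$. It is below $1/4$ when $|\lambda_i-\mu|>G\mu/4=2.5\gamma$. So Lemma 4(c) gives $\lambda_{\hat w+1}(F)\le1/4$.

For each $u_i$ in the definition of $\mathcal W$,

$$|\lambda_i-\mu|\le G\tau/20+4\eta\tau=0.06\,G\tau\le\gamma,$$

so its eigenvalue under $F$ is at least $1/2$.

Apply Lemma 2 to $F$ with $j=\hat w$ and $\alpha=1/2$. If $L\zeta'\le1/2$, then $\|\tilde F^L-F^L\|\le(1+\zeta')^L-1\le2L\zeta'$. So for each unit $x\in\mathcal W$ there is $y$ with

$$\|\tilde F^L\Omega y-x\|\le K^22^{-L}+2L\zeta'K^22^L.$$

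Choosing $L=\lceil\log_2(2K^2/\zeta)\rceil$ and $\zeta'=\zeta/(4LK^22^L)$ makes this at most $\zeta$. We apply $\tilde F$ to $\hat wL$ vectors, and Lemma 5 bounds the number of steps for each. ∎

### A.3 Proofs from Sections 3.3 and 3.4

**Proof of Lemma 7.** By (6), $\hat A-A=E-EQ(Q^\top EQ)^{-1}Q^\top E$. Since $E\succ0$, minimizing a quadratic in $y$ gives

$$x^\top\hat Ax=x^\top Ax+\min_y\|x-Qy\|_E^2\qquad\text{for all }x.\tag{10}$$

(a) Taking $y=0$ in (10) and using (5) gives the upper bound. For the lower bound, $E\succeq\eta A$ implies

$$\min_y\|x-Qy\|_E^2\ge\eta\min_y\|X^\top x-X^\top Qy\|^2=\eta\,\|(I-\Phi)X^\top x\|^2.$$

(b) Let $x$ be a unit vector in $\mathrm{span}(u_{k+1},\dots,u_d)$. Write $x=x_1+x_2$, where $x_1\in\mathcal W$ and $x_2$ is a combination of eigenvectors with eigenvalue below $(1-G/20)\tau$. Then

$$x^\top Ax\le\tau-\frac G{20}\,\tau\,\|x_2\|^2.$$

By Lemma 6, there is $y$ with $\|x_1-Qy\|\le\zeta$. We use (5), together with $\|x_2\|_H^2\le2\tau\|x_2\|^2$ and $\|H\|\le2\kappa\tau$, to get

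$$\|x-Qy\|_E^2\le10\eta\big(\|x_2\|_H^2+\|x_1-Qy\|_H^2\big)\le20\eta\,\tau\big(\|x_2\|^2+\kappa\zeta^2\big).$$

Since $20\eta=G/20$, the terms in $\|x_2\|^2$ cancel when we add the last two displays. By (10), $x^\top\hat Ax\le(1+\kappa\zeta^2)\tau$ on a subspace of dimension $d-k$. The Courant–Fischer theorem completes the proof. ∎

**Proof of Lemma 8.** Let $f=\|X\|_F$ and $\Pi=ZZ^\top$. Apply Lemma 1 to $M=(fZ\ \ X)^\top$, with $j=2r$ and accuracy $\eta_1=\sqrt{\eta/48}$. The matrix $(fZ\ \ X_k)$ has rank at most $2k\le j$, so $\vartheta\le\|X-X_k\|_F^2/(2r)\le\tau/2$. The guarantee of Lemma 1 implies that, for all $v$ and $v'$,

$$|v^\top M(SS^\top-I)M^\top v'|\le\eta_1\sqrt{\|M^\top v\|^2+\vartheta\|v\|^2}\ \sqrt{\|M^\top v'\|^2+\vartheta\|v'\|^2}.$$

We use two kinds of test vectors.

* For a unit $a\in\mathbb R^k$, take $v=(a/f,\,0)$. Then $M^\top v=Za$, and the corresponding square root is at most $\sqrt2$.
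* For a unit $y\in\mathbb R^n$, take $v'=(-Z^\top Xy/f,\,y)$. Then $M^\top v'=(I-\Pi)Xy$ and $\|v'\|^2\le2$, so the corresponding square root is at most $\sqrt{3\tau}$.

Since $Z^\top(I-\Pi)=0$, it follows that

$$\|Z^\top SS^\top Z-I\|\le2\eta_1\le\tfrac12,\qquad\|Z^\top SS^\top(I-\Pi)X\|\le\eta_1\sqrt{6\tau}.$$

Set $\tilde R=(Z^\top SS^\top Z)^{-1}Z^\top SS^\top X$. Then

$$\tilde R-Z^\top X=(Z^\top SS^\top Z)^{-1}Z^\top SS^\top(I-\Pi)X,$$

whose squared norm is at most $24\eta_1^2\tau=\eta\tau/2$.

Drawing $S$ costs $\tilde O(\mathrm{nnz}(X)+dk+nr^2+r/G)$. The matrix $SS^\top$ is diagonal with $\tilde O(r/G)$ nonzeros, so $Z^\top SS^\top X$ is formed in time $\tilde O(nk+ksr/G)$. The remaining operations cost $O((n+d)k^2)$. ∎
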